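\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsthm,amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\b{\beta}
\def\e{\varepsilon}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\g{\mathfrak{g}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cV{\mathcal{V}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spr}{spr}

\title{\LARGE\bf On Separating Points for Nonlinear Ensembles on Closed Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ensemble is a parameterized family of control systems that share one input. For scalar linear ensembles, uniform controllability reduces to rank tests on finitely many members at a time. We prove such a reduction for smooth driftless nonlinear ensembles on a closed connected manifold, with the parameter in any compact metric space. Each member is assumed to be \emph{real prime}: it is controllable, every nonzero closed invariant ideal of its Lie algebra is transitive, and this algebra, if finite-dimensional, has a simple complexification. Then all finite subensembles are controllable if and only if the ensemble is uniformly controllable with exact steering of any finitely many members. When the Lie algebras are infinite-dimensional, it suffices to test pairs. Two consequences need no structural assumption on the members. On a closed manifold other than a complex projective space, a driftless ensemble is uniformly controllable if its Lie brackets have full rank at every pair of distinct parameter--state points. On a sphere of dimension at least four, an ensemble with arbitrary smooth drift, steered by rotations of unrestricted speed, is uniformly controllable if and only if no two members preserve a fixed distance. The main tool produces rank-one elements in non-self-adjoint real algebras of operator-valued functions.
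\end{abstract}

\section{Introduction}

A radio-frequency pulse acts on all spins in a sample, and a broadcast command acts on all robots in a swarm. In such problems one open-loop input must bring a continuum of different systems uniformly close to their targets. Any finite selection of these systems is an ordinary control system, to which the classical Lie rank test applies. A basic question is when these finite-dimensional tests settle the problem for the continuum.

Li, Zhang and Tie \cite{LZT} approached this question for linear systems through separation of points. A real scalar ensemble is uniformly controllable exactly when a finite Gramian has full rank on each level set of the drift. They suggested that the idea might reach beyond linear systems. For the linear theory with complex spectrum see \cite{DS}; Chen \cite{ChenMulti} showed that analytic linear ensembles are never uniformly controllable over a domain of dimension two or more. Positive nonlinear results include those for Bloch equations \cite{LK}, for ensembles on Lie groups \cite{ZL}, and for distinguished systems \cite{ChenStructure}. In these works the parameters multiply fixed vector fields, so that brackets produce monomials in the parameters. For general driftless ensembles, Agrachev, Baryshnikov and Sarychev \cite{ABS} proved approximate controllability in $L^1$, assuming that the brackets span a dense subspace of a function space; see also \cite{AS}. They explain in \cite[Sec.~1.3]{ABS} why refining a finite grid of parameters seems to fail: the inputs become more and more complex, and the members between the nodes are not controlled. The recent density results \cite{AK,DeTurck,JC} concern flows of a single system.

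In this paper, we show that controllability of the finite subensembles does imply uniform controllability, for driftless ensembles on a closed manifold whose members are real prime (Definition \ref{def:prime} and Theorem \ref{thm:main}). This class contains every controllable system with an absolutely simple finite-dimensional Lie algebra. It also contains every controllable system with an infinite-dimensional Lie algebra and no invariant foliation. The members may or may not preserve a volume, symplectic or contact structure, and their type may jump with the parameter, on which they need only depend continuously. Two examples show that the conclusion fails for members of complex type and for members that are not prime. We deduce a two-point rank test on closed manifolds other than complex projective spaces (Corollary \ref{cor:two}), and a necessary and sufficient condition for ensembles with drift on spheres (Corollary \ref{cor:sphere}).

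The difficulty is to find functions of the parameter to which the Stone--Weierstrass theorem can be applied. We average the action of the flows on vector fields and obtain an algebra of families of compact operators. Its closure turns out to contain a family $e$ of rank at most one, and the identity $eae=\tr(ae)\,e$ supplies the functions. For self-adjoint algebras of compact operators, Stone--Weierstrass theorems go back to Kaplansky \cite{Kaplansky}. Our algebra is not self-adjoint, and we use instead that it is real. The construction combines two known devices: powers that isolate the peripheral spectrum \cite{RR}, and the central polynomials of Formanek and Razmyslov \cite{Rowen}. The last steps use the localization argument for modules \cite{Nachbin} and a form of the Chow theorem on Banach manifolds (cf.\ \cite{AT} and \cite[Sec.~6]{AS}), both proved here in the form we need.

Section \ref{sec:members} sets up the problem and studies a single member. Section \ref{sec:ensemble} constructs the separating functions and proves the controllability results. The estimates for the averaging operators are proved in the Appendix.

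\section{Nonlinear ensemble systems and their members}
\label{sec:members}

\subsection{Definitions and obstructions}

Let $M$ be a closed connected Riemannian manifold of dimension $n\geq1$, and let $K$ be a compact metric space. Give the space ${\rm Vec}(M)$ of smooth vector fields the $C^\infty$ topology, and put $\cV=C(K,{\rm Vec}(M))$. We write $X_\b=X(\b,\cdot)$. For $f_1,\dots,f_m\in\cV$, consider
\begin{equation}
\label{eq:sys}
\frac{d}{dt}x(t,\b)=\sum_{i=1}^m u_i(t)f_i(\b,x(t,\b)),\qquad \b\in K,
\end{equation}
with piecewise constant $u:[0,T]\to\R^m$. The system indexed by one $\b$ is a \emph{member}, and an element of $C(K,M)$ is a \emph{profile}. The homotopy class of a profile cannot be changed by any input.

\begin{defn}[Ensemble Controllability]
An ensemble is \emph{uniformly ensemble controllable} if, for all homotopic profiles $x_0,x_1$ and all $\e>0$, some input steers $x_0$ to a profile within uniform distance $\e$ of $x_1$. It is so \emph{with interpolation} if the final profile can also be made equal to $x_1$ on any prescribed finite subset of $K$. A finite subensemble $F\subset K$ is \emph{controllable} if every point of $M^F$ can be steered exactly to every other.
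\end{defn}

The end-point maps of \eqref{eq:sys} form a group $G$ acting on $K\times M$. It acts by push-forward $g_*$ on $\cV$ and, for each $\b$, on ${\rm Vec}(M)$. The word \emph{invariant} refers to these actions. We call a field $g_*(\sum u_if_i)$, with $g\in G$ and $u\in\R^m$, \emph{elementary}. Its flow lies in $G$.

Let $\cL\subset\cV$ be the closed span of the elementary fields, and let $\g_\b$ be the closure of $\{X_\b:X\in\cL\}$. By differentiation, a closed invariant subspace is stable under brackets with elementary fields, and hence with $\cL$. Thus $\cL$ and $\g_\b$ are Lie algebras, and their closed invariant subspaces are ideals. If the Lie algebra generated by the $f_i(\b,\cdot)$ is finite-dimensional, it equals $\g_\b$. Otherwise $\g_\b$ is infinite-dimensional.

By the orbit theorem \cite{Sussmann}, $F$ is controllable if and only if the elementary fields span every tangent space of $M^F$. For distinct $p_1,\dots,p_r\in K\times M$, let $D(p_1,\dots,p_r)$ be the matrix with $rn$ rows whose columns list the values at these points of the $f_i$ and their iterated brackets. It plays the role of the Gramian of \cite{LZT}. Full row rank at all points of $M^F$ implies that $F$ is controllable.

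\begin{defn}[Real Prime Members]
\label{def:prime}
The member $\b$ is \emph{prime} if it is controllable and every nonzero closed invariant subspace of $\g_\b$ spans every tangent space of $M$. It is \emph{real prime} if, in addition, either $\dim\g_\b=\infty$ or $\g_\b\otimes\C$ is simple. Two distinct members are \emph{linked} if their Lie algebras are finite-dimensional and $f_i(\b,\cdot)\mapsto f_i(\b',\cdot)$ extends to an isomorphism $\g_\b\to\g_{\b'}$.
\end{defn}

For a controllable member, the values of a closed invariant ideal form an invariant involutive distribution of constant rank. So the member is prime if it preserves no foliation of dimension strictly between $0$ and $n$. Both parts of the definition matter.

\begin{example}
\label{ex:complex}
\rm Let $M=\C P^1$, let $K$ be the closed unit disc, and consider $\dot z=v_1+v_2z^2+v_3\b z$ with complex inputs $v_i$. Each member is prime, with $\g_\b=\mathfrak{sl}(2,\C)$, but not real prime. The brackets span $\mathfrak{sl}(2,\C)\otimes\C[\b]$, so all finite subensembles are controllable. However, every profile reachable from $z=0$ is holomorphic in $\b$, and $\bar\b$ cannot be approximated.
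\end{example}

\begin{example}
\label{ex:jordan}
\rm This example imitates a Jordan block. Let $K=[0,1]$, let $\Lambda$ be a lattice in $\mathfrak{so}(3)$, and consider on $SO(3)\times(\mathfrak{so}(3)/\Lambda)$ the ensemble
$$\dot R=(\Omega_0+\b\Omega_1)R,\qquad \dot y=R^{-1}\Omega_1R,$$
with inputs $\Omega_0,\Omega_1\in\mathfrak{so}(3)$. The brackets span the fields $(\Omega R,\,R^{-1}(\partial_\b\Omega)R)$ with $\Omega$ polynomial in $\b$. By Hermite interpolation, all finite subensembles are controllable. The members are not prime. Starting from $(I,0)$, we always have $y=R^{-1}\partial_\b R$ modulo $\Lambda$. If $y$ is uniformly close to a constant $y_1\neq0$, then $R(\b)$ is uniformly close to $R(0)e^{\b\lambda}$ for a lift $\lambda$ of $y_1$. Hence the constant profile $(I,y_1)$ cannot be approximated.
\end{example}

\subsection{Averaging operators}

From now on all members are assumed controllable. Let $E$ be the real Hilbert space of $L^2$ vector fields on $M$, with norm $\|\cdot\|$, and let $E^1$ be the Sobolev space of order one. Let $H_\b$ be the closure of $\g_\b$ in $E$, and $\cH$ the closure of $\cL$ in $C(K,E)$. A \emph{submodule} at $\b$ is a closed subspace of $E$ invariant under the action of $G$ at $\b$. Spectra of real operators are those of their complexifications, eigenvalues are counted with algebraic multiplicity, and $\spr$ is the spectral radius.

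For elementary fields $X_1,\dots,X_N$, put $g(t)=e^{t_1X_1}\circ\cdots\circ e^{t_NX_N}$. Consider the families $b=\int g(t)_*\,d\sigma(t)$, for all such choices and all compactly supported real measures $\sigma$. Let $\cB$ consist of those for which $b_\b$ has a smooth kernel depending continuously on $\b$. Then $\cB$ is a real algebra and $g_*\cB\subset\cB$. Each $b\in\cB$ preserves all submodules, has bounded Hilbert--Schmidt norms $\|b_\b\|_{\rm HS}$, and satisfies
\begin{equation}
\label{eq:smooth}
b\cH\subset\cL,\qquad b_\b H_\b\subset\g_\b .
\end{equation}
Suppose that $X_1,\dots,X_N$ span $T_xM$ at every $(\b,x)$. For real even $w\in C_c^\infty(\R^N)$, with Fourier transform $\hat w(s)=\int w(t)e^{is\cdot t}dt$, define
$$A_h(w)=\int w(t)\,g(ht)_*\,dt,\qquad
\Gamma_\b=\big\{\big(\xi(X_i(\b,x))\big)_{i=1}^N:(x,\xi)\in T^*M\big\}\subset\R^N .$$

\begin{lemma}
\label{lem:avg}
The following hold as $h\downarrow0$, with estimates uniform in $\b$.
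\begin{enumerate}
\item[{\rm(a)}] $A_h(w)$ belongs to $\cB$ and is norm continuous in $h$. It converges strongly to $\hat w(0)$ on $E$, $E^1$ and $\cV$, and $\|A_h(w)Y-\hat w(0)Y\|\leq Ch\|Y\|_{E^1}$.
\item[{\rm(b)}] On $E$, the operators $A_h(w)-A_h(w)^*$ and $A_h(w)A_h(w')-A_h(w*w')$ have norm $O(h)$, and $\|A_h(w)_\b\|\leq\sup_{\Gamma_\b}|\hat w|+o(1)$.
\item[{\rm(c)}] For every submodule $S$, $\spr(A_h(w)|_S)=\|A_h(w)|_S\|+o(1)$.
\end{enumerate}
\end{lemma}

{\it Proof.} See the Appendix. \hfill$\Box$

By (a), the submodules are exactly the closed $\cB$-invariant subspaces. By \eqref{eq:smooth}, if $I\subset H_\b$ is a submodule, then $I\cap\g_\b$ is dense in $I$.

\subsection{Members with an infinite-dimensional Lie algebra}

We show that such a member, if prime, has a smallest nonzero submodule in $H_\b$, which stays irreducible over $\C$. No classification of Lie algebras is used. We write $\ad X=[X,\cdot\,]$.

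\begin{lemma}
\label{lem:comm}
Let $P$ be the orthogonal projection onto a submodule at $\b$. Then $PE^1\subset E^1$. For $X\in\g_\b$ and $Y\in E^1$,
$$(1-P)(\ad X)PY=0,\qquad \|[\ad X,P]Y\|\leq C\|X\|_{C^1}\|Y\|,$$
where $C$ depends only on $M$.
\end{lemma}

{\it Proof.} Let $X$ be elementary and $U_t=(e^{tX})_*$. The operator $U_t^*U_t$ is multiplication by a matrix function $I+O(t)$, so $U_t^*=U_{-t}+O(t)$. Together with $(1-P)U_{\pm t}P=0$, this gives $\|[U_t,P]\|=O(t)$. Thus $\|U_tPY-PY\|=O(t)$, and the distribution $(\ad X)PY$ lies in $E$. Elementary fields span $TM$, so $PY\in E^1$. The identity follows by differentiation, and extends to $X\in\g_\b$ by linearity and continuity. The operator $Z=\ad X+(\ad X)^*$ has order zero and norm at most $C\|X\|_{C^1}$. Taking adjoints in the identity gives $[\ad X,P]=-P(\ad X)(1-P)=-PZ(1-P)$. \hfill$\Box$

If a submodule $I$ has finite codimension in $H_\b$, the lemma shows that $H_\b\ominus I\subset E^1$. We define its \emph{energy} as $\cE(I)=\sum_i\|\varphi_i\|_{E^1}^2$, where $(\varphi_i)$ is any orthonormal basis of $H_\b\ominus I$.

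\begin{proposition}
\label{prop:member}
Let the member $\b$ be prime, with $\dim\g_\b=\infty$.
\begin{enumerate}
\item[{\rm(a)}] Every nonzero submodule of $H_\b$ has finite codimension.
\item[{\rm(b)}] Suppose $H_\b$ has a nonzero proper submodule. Then the energies of all submodules of finite codimension in $H_{\b'}$ have a common bound for $\b'$ in a neighborhood of $\b$.
\item[{\rm(c)}] $H_\b$ has a smallest nonzero submodule $S_\b$, and $S_\b\otimes\C$ has no nonzero proper closed invariant subspace.
\end{enumerate}
\end{proposition}

{\it Proof.} Write $H=H_\b$ and $\g=\g_\b$.

(a) Let $I\neq0$ be a submodule, and let $P_J$ be the orthogonal projection onto $J=H\ominus I$. The ideal $I\cap\g$ contains fields $Y_1,\dots,Y_r$ spanning $TM$. Each $\ad Y_i$ maps $\g$ into $I$. By Lemma \ref{lem:avg}(a), it also maps $H\cap E^1$ into $I$. For $\varphi\in J\cap E^1$ we therefore have $(\ad Y_i)\varphi=[\ad Y_i,P_J]\varphi$. Since $P_J$ is a difference of two projections onto submodules, Lemma \ref{lem:comm} gives $\|\varphi\|_{E^1}\leq C\|\varphi\|$. The space $J\cap E^1=P_JE^1$ is dense in $J$, so $J$ is finite-dimensional by Rellich's theorem.

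(b) Suppose that $\b_j\to\b$ and that submodules $I_j\subset H_{\b_j}$ have energies $\cE_j\to\infty$. We first construct an invariant inner product on $\g$.

For $X\in\cL$, let $\bar X$ be the operator induced by $\ad X_{\b_j}$ on $H_{\b_j}/I_j\cong J_j=H_{\b_j}\ominus I_j$. The form $\kappa_j(X,Y)=-\tr(\bar X\bar Y)$ is invariant. By Lemma \ref{lem:comm}, $\bar X\varphi=\nabla_X\varphi+O(\|\varphi\|)$ and $\bar X^*=-\bar X+O(1)$. For an orthonormal basis $(\varphi_i)$ of $J_j$, this gives
$$\kappa_j(X,Y)=\sum_i\langle\nabla_X\varphi_i,\nabla_Y\varphi_i\rangle+O\Big(\sum_i\|\varphi_i\|_{E^1}\Big).$$
The energy $\cE_j$ is at least the sum of the first $\dim J_j$ eigenvalues of $1+\nabla^*\nabla$. These eigenvalues tend to infinity, so $\dim J_j=o(\cE_j)$. By Cauchy--Schwarz, the error term is $o(\cE_j)$.

The main term equals $\cE_j\int_M q_j(X_{\b_j},Y_{\b_j})$, where $q_j$ is a measure with values in positive semidefinite forms on $TM$, whose total trace tends to $1$. Let $q\neq0$ be a weak limit point. Then $B(X,Y)=\int_Mq(X,Y)$ is an invariant positive semidefinite form on $\g$, continuous for the uniform norm. Its kernel is closed and invariant, and cannot span $TM$ because $q\neq0$. As the member is prime, $B$ is positive definite.

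Now let $I\subset H$ be a nonzero proper submodule. Take $w$ with $\hat w(0)=1$ and put
$$k=\tfrac12\int w(t)\big(g(ht)_*+g(ht)_*^{-1}\big)\,dt\in\cB .$$
This operator is $B$-symmetric on $\g$. For small $h$ it has an eigenvalue $\zeta\neq0$ on the finite-dimensional space $H/I$, and hence on $H$. The eigenvectors lie in $\g\otimes\C$, so $\zeta$ is real. The Riesz projection $\Pi$ of $k|_H$ at $\zeta$ is a limit of operators $k\,p(k)$, with $p$ a real polynomial, in the norm of operators from $H$ to continuous fields. Thus $\Pi$ is $B$-symmetric on $\g$, and $\Pi I\subset I$, while $\Pi H\not\subset I$.

Choose $0\neq X\in\Pi H$ that is $B$-orthogonal to $\Pi I$. Then $B(X,Y)=B(X,\Pi Y)=0$ for all $Y\in I\cap\g$. So the $B$-orthogonal complement of $I\cap\g$ in $\g$ is nonzero. It is invariant and meets $I$ only in $0$, and hence is a finite-dimensional submodule. This contradicts (a).

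(c) By (a) and (b), the codimensions of the nonzero submodules of $H$ are bounded. Any two have nonzero intersection, so one of maximal codimension is the smallest. Call it $S_\b$.

Suppose that $V\subset S_\b\otimes\C$ is nonzero, proper, closed and invariant. Minimality gives $V\cap\bar V=0$. Hence the ideal $\mathfrak v=V\cap(\g\otimes\C)$, which is dense in $V$, commutes with $\bar{\mathfrak v}$. As the member is prime, there are $Z_1,\dots,Z_r\in\mathfrak v$ whose real parts span $TM$. The operator $\sum_i\ad Z_i\,\ad\bar Z_i$ is elliptic and annihilates $\mathfrak v$. So $V$ is finite-dimensional, and its real parts form a submodule contradicting (a). \hfill$\Box$

For a real prime member with $\dim\g_\b<\infty$, put $S_\b=H_\b=\g_\b$. Then (c) holds for all real prime members.

\section{Uniform ensemble controllability of nonlinear ensemble systems}
\label{sec:ensemble}

\subsection{Rank-one elements in real algebras of operator families}

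We use two known facts. First, if $T$ is a Hilbert--Schmidt operator and $\zeta$ has distance $\delta>0$ from its spectrum, then \cite[Ch.~6]{Gil}
\begin{equation}
\label{eq:res}
\|(\zeta-T)^{-1}\|\leq\sum_{l\geq0}\frac{\|T\|_{\rm HS}^l}{\sqrt{l!}\,\delta^{l+1}} .
\end{equation}
Second, for each $d$ there is a multilinear noncommutative real polynomial $c_0(x_1,\dots,x_p)$, alternating in $x_1,\dots,x_{d^2}$, whose values on real $d\times d$ matrices are scalar matrices and are not all zero \cite[Sec.~1.4]{Rowen}. Left multiplication by $y^i$ on these matrices has trace $d\tr(y^i)$. By alternation,
\begin{equation}
\label{eq:central}
c_i(x,y):=\frac1d\sum_{l=1}^{d^2}c_0(x_1,\dots,y^ix_l,\dots,x_p)=\tr(y^i)\,c_0(x),\qquad 1\leq i\leq d .
\end{equation}
All $c_i$ vanish on smaller matrices, since a singular scalar matrix is zero.

\begin{theorem}
\label{thm:rank}
Let $(H_\b)$ be any family of real Hilbert spaces with closed subspaces $S_\b$. Let $\cB$ be a real algebra of families $b=(b_\b)$ of operators on $H_\b$, with $b_\b S_\b\subset S_\b$ and $\sup_\b\|b_\b\|_{\rm HS}<\infty$. Put $\|b\|=\sup_\b\|b_\b\|$, and let $\|b\|_{\rm quot}$ be the supremum of the norms induced on $H_\b/S_\b$. Suppose that
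\begin{enumerate}
\item[{\rm(i)}] no $S_\b\otimes\C$ has a nonzero proper closed $\cB$-invariant subspace, and
\item[{\rm(ii)}] some $k\in\cB$ satisfies $\|k\|_{\rm quot}<\sup_\b\spr(k_\b)$.
\end{enumerate}
Then the closure of $\cB$ under $\|\cdot\|$ contains a family $e\neq0$ such that each $e_\b$ is zero or has the form $Y\mapsto\ell(Y)v$, with $v\in S_\b$ and $\ell(v)\neq0$.
\end{theorem}

{\it Proof.} (Step 1: Approximately finite rank.) Scale $k$ so that $\sup_\b\spr(k_\b)=1$. List the eigenvalues $\lambda_i(\b)$ of $k_\b$ by decreasing modulus, adding zeros if necessary. Since $\sum_i|\lambda_i(\b)|^2$ is bounded, there is a largest $d$ with $\sup_\b|\lambda_d(\b)|=1$. Choose $\rho$ with
$$\rho_0:=\max\big\{\|k\|_{\rm quot},\ \sup_\b|\lambda_{d+1}(\b)|\big\}<\rho<1 .$$
For each $\b$, some circle about $0$ with radius in $(\rho_0,\rho)$ has distance at least $(\rho-\rho_0)/(2d+2)$ from the spectrum of $k_\b$. Let $\Pi_\b$ be the Riesz projection for its exterior, and $W_\b$ the range. Then $\dim W_\b\leq d$ and $W_\b\subset S_\b$. By \eqref{eq:res},
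\begin{equation}
\label{eq:power}
k_\b^j=k_\b^j\Pi_\b+O(\rho^j)\quad\text{uniformly in }\b .
\end{equation}

Let $\e>0$. We write $O^*(s)$ for a quantity bounded by $\exp(C\e j)\,s$ for all $\b$ and all large $j$, where $C$ depends only on $d$. Only finitely many such $C$ will occur. We can thus fix $\e$ so small that $\exp(-\e)>\rho$ and all terms $O^*(\rho^j)$ below tend to zero. By \eqref{eq:res}, $\|k^j\|=O^*(1)$.

(Step 2: All matrices at one parameter.) Choose $\b_1$ with $|\lambda_d(\b_1)|>\exp(-\e)$, and put $\Pi=\Pi_{\b_1}$ and $W=W_{\b_1}$. Then $\dim W=d$. Since $\Pi$ is a norm limit of real polynomials in $k_{\b_1}$ without constant term, the finite-dimensional space $\{\Pi a_{\b_1}|_W:a\in\cB\}$ is an algebra. By (i), its complexification carries each nonzero vector onto $W\otimes\C$. By Burnside's theorem, it equals ${\rm End}(W)$.

Choose $A_1,\dots,A_p\in{\rm End}(W)$ with $c_0(A_1,\dots,A_p)=1$, and an idempotent $A_0$ of rank one. We have $\|(k|_W)^{-j}\|=O^*(1)$. So there are $a_0,\dots,a_p\in\cB$, depending on $j$ and of norm $O^*(1)$, with $k^j\Pi a_l|_W=A_l$ at $\b_1$. Put
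$$\tilde y=k^ja_0,\qquad \tilde z_i=c_i(k^ja_1,\dots,k^ja_p,\tilde y),\quad 0\leq i\leq d,$$
where $c_0$ ignores the last argument. These belong to $\cB$. Define $y$ and $z_i$ by the same formulas with $k_\b^j\Pi_\b$ in place of $k_\b^j$. All these operators are $O^*(1)$. By \eqref{eq:power}, $\tilde y-y$ and $\tilde z_i-z_i$ are $O^*(\rho^j)$.

At each $\b$, the operators $y$ and $z_i$ have range in $W_\b$, and $z_i$ acts on $W_\b$ as a \emph{real} scalar $\phi_i(\b)=O^*(1)$. We take $\phi_i=0$ when $\dim W_\b<d$. By \eqref{eq:central}, $\phi_i=\phi_0\tr(y^i)$ for $i\geq1$. At $\b_1$, all $\phi_i$ equal $1$.

(Step 3: One dominant eigenvalue.) Let $\Phi=\sum_{i=0}^d(\phi_i-1)^2$. Choose an integer $L=O^*(1)$ with $L\geq d+1$ and $L\geq\sup\Phi$. Put
$$\tilde Q=1-\frac1L\sum_{i=0}^d(\tilde z_i-1)^2,\qquad N=Lj^2,\qquad b=\tilde Q^N\tilde y\in\cB,$$
and define $Q$ in the same way from the $z_i$. On $W_\b$, the operator $Q$ is the scalar $\psi=1-\Phi/L\in[0,1]$. Also $Q=t+Q'$, where $t=1-(d+1)/L\in[0,1]$ and $Q'$ has range in $W_\b$. Hence
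$$Q^l=t^l+\sum_{s=0}^{l-1}\psi^st^{l-1-s}Q',$$
and $\gamma:=\max_{l\leq N}\|Q^l\|=O^*(1)$. Expanding in powers of $\tilde Q-Q$ gives
$$\|\tilde Q^N-Q^N\|\leq\gamma\big((1+\gamma\|\tilde Q-Q\|)^N-1\big)=O^*(\rho^j).$$
Consequently, $b=\psi^Ny+O^*(\rho^j)$. Since $b=\tilde Q^Nk^ja_0$, we also have $\|b\|_{\rm quot}=O^*(\rho^j)$.

By Newton's identities, there is $\theta>0$, depending only on $d$, such that $\Phi(\b)<\theta$ places the eigenvalues of $y|_{W_\b}$ within $0.1$ of $1,0,\dots,0$. Where $\Phi\geq\theta$, we have $\|\psi^Ny\|\leq\exp(-\theta j^2)\,O^*(1)\to0$. So, for large $j$ and every $\b$, the operator $\psi^Ny$ has at most one eigenvalue of modulus greater than $0.1$. At $\b_1$ that eigenvalue is $1$.

If $T$ has range in $W_\b$, then $(\zeta-T)^{-1}=\zeta^{-1}\big(1+(\zeta-T|_{W_\b})^{-1}T\big)$. By Cramer's rule, the resolvent of $\psi^Ny$ is therefore $O^*(1)$ on one of the circles $|\zeta|=0.2$ and $|\zeta|=0.4$. At $\b_1$ it is also $O^*(1)$ on $|\zeta-1|=0.1$. A perturbation of size $O^*(\rho^j)$ preserves the ranks of the corresponding Riesz projections.

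Fix a large $j$. Then $\|b\|_{\rm quot}<0.4$, and each $b_\b$ has at most one eigenvalue of modulus greater than $0.4$. Such an eigenvalue is real, because $b_\b$ is real. At $\b_1$ it exists and exceeds $0.9$.

(Step 4: Exact rank one.) Let $\chi(\zeta)=\max\{|\zeta|-0.8,\,0\}$. By Mergelyan's theorem, real polynomials $p_l$ with $p_l(0)=0$ converge uniformly to $\chi$ on $\{|\zeta|\leq0.8\}\cup[-\|b\|,\|b\|]$. For each $\b$, one of the circles $|\zeta|=0.5$ and $|\zeta|=0.7$ has distance at least $0.1$ from the spectrum of $b_\b$. Integrating over it gives
$$p_l(b_\b)=\frac1{2\pi i}\oint p_l(\zeta)(\zeta-b_\b)^{-1}d\zeta+p_l(\mu_\b)P_\b ,$$
where $\mu_\b$ is the eigenvalue outside the circle and $P_\b$ is its Riesz projection. The last term is absent if there is no such eigenvalue. By \eqref{eq:res}, the integral tends to zero uniformly and the $P_\b$ are uniformly bounded. Thus $p_l(b)\to e$, with $e_\b=\chi(\mu_\b)P_\b$. The range of $P_\b$ lies in $S_\b$ because $\|b\|_{\rm quot}<0.4$, and $e_{\b_1}\neq0$. \hfill$\Box$

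\subsection{Separating points of the parameter space}

We return to \eqref{eq:sys}. The next lemma turns controllability of pairs into a separation of spectra.

\begin{lemma}
\label{lem:high}
Suppose all pairs of members are controllable. Let $S$ be an infinite-dimensional submodule at $\b_0$, let $K_1\subset K\setminus\{\b_0\}$ be compact, and let $0<\eta\leq1/20$. Then there is $k\in\cB$ with
$$\spr(k_{\b_0}|_S)\geq\tfrac15,\qquad \|k_\b\|\leq\eta\ \ (\b\in K_1),\qquad \|k_\b Y\|\leq\eta\|Y\|_{E^1}\ \ (\b\in K,\ Y\in E^1).$$
\end{lemma}

{\it Proof.} By compactness, we may choose the $X_i$ in Lemma \ref{lem:avg} so that they also span $T_xM\oplus T_{x'}M$ at all pairs $(\b_0,x)$, $(\b,x')$ with $\b\in K_1$. Then the closed symmetric cones $\Gamma_{\b_0}$ and $\Gamma=\{0\}\cup\bigcup_{\b\in K_1}\Gamma_\b$ meet only at $0$.

Fix $w_0$ with $\hat w_0(0)=1$. The function equal to $\hat w_0-\hat w_0^2$ on $\Gamma_{\b_0}$ and to $0$ on $\Gamma$ is continuous, even, and vanishes at infinity. Approximate it within $\eta/2$ by $\hat w$, with $w\in C_c^\infty$ real and even, and let $k=A_h(w)$. By Lemma \ref{lem:avg}, the last two inequalities hold for all small $h$.

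Let $T_h$ be the self-adjoint part of $A_h(w_0)|_S$. It is compact, norm continuous in $h$, and tends strongly to the identity. Given $h_0$, its $l$th largest eigenvalue is below $1/2$ at $h_0$ if $l$ is large. Since $\dim S=\infty$, the same eigenvalue exceeds $1/2$ for small $h$. Hence $1/2$ is an eigenvalue of $T_h$ for arbitrarily small $h$. For those $h$, Lemma \ref{lem:avg}(b) gives
$$\|k|_S\|\geq\|T_h-T_h^2\|-\eta/2-o(1)\geq\tfrac14-\tfrac1{40}-o(1).$$
Lemma \ref{lem:avg}(c) completes the proof. \hfill$\Box$

\begin{proposition}
\label{prop:sep}
Suppose all members are real prime and all pairs are controllable. Then there exist a nonempty open set $U\subset K$, an invariant subspace $\cI\subset\cL$ of fields vanishing for $\b\notin U$, and bounded continuous functions $\tau_g:U\to\R$, $g\in G$, with $\tau_g\cI\subset\cI$. Moreover, each nonempty common level set $F$ of the $\tau_g$ is of one of two kinds:
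\begin{enumerate}
\item[{\rm(a)}] $F=\{\b\}$, and $\cI$ is nonzero at $\b$;
\item[{\rm(b)}] $F$ consists of mutually linked members, and $\cI|_F=\cL|_F$ is finite-dimensional.
\end{enumerate}
\end{proposition}

{\it Proof.} We apply Theorem \ref{thm:rank} to $\cB$ acting on the spaces $H_\b$. Condition (i) is Proposition \ref{prop:member}(c). If $S_\b=H_\b$ for all $\b$, then (ii) holds for $k=A_h(w)$ with $\hat w(0)=1$ and $h$ small, by Lemma \ref{lem:avg}(a),(c).

Otherwise take $\b_0$ with $S_{\b_0}\neq H_{\b_0}$. Then $\dim S_{\b_0}=\infty$. By Proposition \ref{prop:member}(b), there is $\Lambda\geq1$ such that $\|\varphi\|_{E^1}\leq\Lambda\|\varphi\|$ on $H_\b\ominus S_\b$ for all $\b$ in an open neighborhood of $\b_0$. Let $K_1$ be the complement of this neighborhood. With $\eta$ small, Lemma \ref{lem:high} gives $\|k\|_{\rm quot}\leq\eta\Lambda<1/5\leq\spr(k_{\b_0}|_{H_{\b_0}})$. So (ii) holds in this case too.

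Let $e$ be the resulting family. As a uniform limit of elements of $\cB$, it maps $\cH$ into itself. Put
$$U=\{\b:e_\b\neq0\},\qquad \cI={\rm span}\{beX:b\in\cB,\ X\in\cH\},\qquad \tau_g(\b)=\tr(g_*e_\b).$$
The set $U$ is open, because each $eX$ is continuous. The space $\cI$ is invariant and lies in $\cL$ by \eqref{eq:smooth}. It is nonzero at each point of $U$ by Lemma \ref{lem:avg}(a). Since $e_\b$ has rank at most one,
$$\tau_g\,eX=e(g_*eX),\qquad X\in\cH .$$
Hence the bounded function $\tau_g$ is continuous on $U$, and $\tau_g\cI\subset\cI$.

Let $\b\neq\b'$ lie in one level set $F$, and write $e_\b=\ell(\cdot)v$ and $e_{\b'}=\ell'(\cdot)v'$. Then
\begin{equation}
\label{eq:coef}
\ell(g_*v)=\ell'(g_*v')\quad\text{for all }g\in G .
\end{equation}
Suppose $\dim\g_\b=\infty$. Lemma \ref{lem:high} gives $k\in\cB$ with an eigenvalue $\zeta$ on $S_\b$ such that $|\zeta|>\|k_{\b'}\|$. Integrating \eqref{eq:coef}, we get $\ell(g_*k^jg'_*v)=O(\|k_{\b'}\|^j)$ for all $g,g'\in G$. So $z\mapsto\ell(g_*(z-k)^{-1}g'_*v)$ has no pole at $\zeta$. The Riesz projection $\Pi$ at $\zeta$ thus satisfies $\ell(g_*\Pi g'_*v)=0$. But the $g'_*v$ span a dense subspace of $S_\b$, and the functionals $\ell\circ g_*$ separate its points, by minimality of $S_\b$ and because $\ell(v)\neq0$. Hence $\Pi=0$ on $S_\b$, a contradiction.

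Therefore, if $F$ has more than one point, all $\g_\b$ with $\b\in F$ are finite-dimensional and simple. By \eqref{eq:coef}, these irreducible representations of $G$ share a nonzero matrix coefficient, so they are isomorphic. Differentiating, we see that $\ad X_\b=0$ on $\g_\b$ for one $\b\in F$ exactly when this holds for all of them. Thus the evaluation maps $\cL\to\g_\b$, $\b\in F$, have a common kernel. The members are linked and $\cL|_F$ is simple, so its nonzero ideal $\cI|_F$ is all of it. \hfill$\Box$

\subsection{Ensembles without drift}

\begin{theorem}
\label{thm:main}
Consider the ensemble \eqref{eq:sys} on a closed connected manifold $M$, with $K$ a compact metric space. Suppose every member is real prime. Then the following are equivalent.
\begin{enumerate}
\item[{\rm(i)}] The ensemble is uniformly ensemble controllable with interpolation.
\item[{\rm(ii)}] Every finite subensemble is controllable.
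\item[{\rm(iii)}] Every pair of members is controllable, and so is every finite set of mutually linked members.
\end{enumerate}
In particular, if every $\g_\b$ is infinite-dimensional, it suffices to test pairs.
\end{theorem}

{\it Proof.} Every point of $M^F$ extends to a null-homotopic profile: compose a suitable path in $M$ with a continuous function $K\to[0,1]$ that is injective on $F$. So (i) implies (ii), which implies (iii). Assume (iii).

(Step 1: Density along a profile.) Fix a profile $x$, and let $\cM$ be the space of continuous sections $v(\b)\in T_{x(\b)}M$, with the uniform norm. Each $X\in\cL$ defines the section $X(\b,x(\b))$. We claim that these sections are dense in $\cM$.

Take $U$, $\cI$ and $\tau=(\tau_g)$ from Proposition \ref{prop:sep}, and first let $v\in\cM$ vanish outside $U$. On each level set $F$ of $\tau$, some element of $\cI$ agrees with $v$. In case (a), this holds because the member is prime. In case (b), every finite subset of $F$ is controllable. So $n|F|\leq\dim\cL|_F<\infty$, and $F$ itself is controllable.

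Let $\Sigma$ be the compact closure of $\tau(U)$ in $\R^G$, and let $\e>0$. For $s\in\Sigma$, choose $Y_s\in\cI$ agreeing with $v$ on $\tau^{-1}(s)$. The set $C_s$ where $|Y_s-v|\geq\e$ is a compact subset of $U$, and $s\notin\tau(C_s)$. Choose a finite partition of unity $(\chi_l)$ on $\Sigma$ subordinate to sets $\Sigma\setminus\tau(C_{s_l})$. Then $\sum_l\chi_l(\tau)Y_{s_l}$ is within $\e$ of $v$. By the Stone--Weierstrass theorem, each $\chi_l$ is a uniform limit of polynomials in the coordinates. Since $\tau_g\cI\subset\cI$, the section $v$ is a uniform limit of elements of $\cI$.

Now suppose that a continuous functional $\nu\neq0$ on $\cM$ annihilates $\cL$, and let $K'\neq\varnothing$ be its support. By a cutoff argument, $|\nu(v)|\leq\|\nu\|\sup_{K'}|v|$. The subensemble over $K'$ satisfies all our assumptions. Applying the above to it gives a nonempty set $U=K'\cap O$, with $O$ open in $K$. Every $v$ supported in $O$ is, on $K'$, a uniform limit of linear combinations of elementary fields. Hence $\nu(v)=0$ for such $v$. This contradicts $K'\cap O\neq\varnothing$ and proves the claim.

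(Step 2: Approximate steering.) Let $\mathcal O$ be the closure of the orbit $Gx_0$ in $C(K,M)$, with the uniform distance ${\rm d}$. Fix $r>0$ below the injectivity radius of $M$, and let $y$ be a profile with ${\rm d}(y,\mathcal O)<r$. Ekeland's principle \cite{Ekeland} gives $x\in\mathcal O$ with $\delta={\rm d}(x,y)<r$ and
\begin{equation}
\label{eq:ekeland}
{\rm d}(x',y)\geq\delta-\tfrac12{\rm d}(x,x')\quad\text{for all }x'\in\mathcal O .
\end{equation}
Suppose $\delta>0$. By Step 1, a combination $\sum_i\alpha_iX_i$ of elementary fields is within $\delta/4$ of $\exp_x^{-1}y$ along $x$. The profile $x^t=e^{t\alpha_1X_1}\circ\cdots\circ e^{t\alpha_NX_N}(x)$ lies in $\mathcal O$, and as $t\downarrow0$,
$${\rm d}(x^t,y)\leq\delta-\tfrac34t\delta+o(t),\qquad {\rm d}(x^t,x)\leq\tfrac54t\delta+o(t).$$
This contradicts \eqref{eq:ekeland}. So $\mathcal O$ contains its own $r$-neighborhood, and hence the homotopy class of $x_0$.

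(Step 3: Interpolation.) Let $F$ be finite and $x_1$ the target. By Step 1, there are elementary fields for which $t\mapsto g(t)x_1|_F\in M^F$ is a submersion at $0$. If a reachable profile $x$ is close enough to $x_1$, then $x|_F=g(t)x_1|_F$ for a small $t$. The reachable profile $g(t)^{-1}x$ is close to $x_1$ and equals it on $F$. \hfill$\Box$

\begin{remark}
\rm Sets of linked members correspond to the level sets of the drift in \cite{LZT}, and they cannot be omitted from (iii). The three eight-dimensional representations of ${\rm Spin}(8)$ give three linked systems on $S^7$. Each pair is controllable, but the triple preserves the triality form. Also, without interpolation, (i) directly gives only approximate controllability of finite subensembles. We do not claim that this weaker property implies (ii).
\end{remark}

For simple members, the same argument controls whole flows.

\begin{corollary}
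\label{cor:flows}
In the setting of Theorem \ref{thm:main}, suppose that no $\g_\b$ has a nonzero proper closed invariant subspace, that all pairs are controllable, and that no two members are linked. Then $\cL$ contains every $X\in\cV$ with $X_\b\in\g_\b$ for all $\b$. The time-one map of each such $X$ is a uniform limit on $K\times M$ of end-point maps.
\end{corollary}

{\it Proof.} Repeat Step 1 with $\cM=\{v\in C(K,E):v_\b\in H_\b\text{ for all }\b\}$. Each level set is now a single point $\b$, where $\cI$ is dense in $H_\b$. So $Y_s$ can be chosen within $\e/2$ of $v$ there, which is all the argument uses. Hence $\cH=\cM$. For $X$ as stated, $A_h(w)X\in\cL$ by \eqref{eq:smooth}, and $A_h(w)X\to X$ if $\hat w(0)=1$. The last assertion follows from the product formula for flows. \hfill$\Box$

The next test involves only the Gramian at pairs of points.

\begin{corollary}
\label{cor:two}
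Let $M$ be closed, connected, and not diffeomorphic to a complex projective space. If ${\rm rank}\,D(p,p')=2n$ for all distinct $p,p'\in K\times M$, then \eqref{eq:sys} is uniformly ensemble controllable with interpolation.
\end{corollary}

{\it Proof.} By Chow's theorem, all pairs are controllable and each member acts doubly transitively on $M$. A doubly transitive group preserves no foliation of intermediate dimension, so every member is prime.

If $\dim\g_\b<\infty$, the flows of the member generate a connected Lie group. We use Tits' classification of effective doubly transitive Lie groups on closed connected manifolds \cite{Kramer}. It says that the Lie algebra is simple and the isotropy algebras are proper parabolic subalgebras. The only complex Lie algebras that occur are $\mathfrak{sl}(l+1,\C)$, acting on $\C P^l$. Thus every member is real prime.

If two members were linked, we could choose $x$ and $x'$ so that their isotropy algebras $\mathfrak p$ and $\mathfrak p'$ contain a common minimal parabolic subalgebra. Then $\mathfrak p+\mathfrak p'$ omits the lowest restricted root space. So the orbit of $(x,x')$ is not open, contrary to controllability of the pair. Hence no two members are linked, and Theorem \ref{thm:main} applies. \hfill$\Box$

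Example \ref{ex:complex} satisfies the rank condition, so some restriction on $M$ is needed.

\subsection{Ensembles with drift}

If \eqref{eq:sys} is uniformly ensemble controllable, it remains so after adding any drift $f\in\cV$. Indeed, running a given input faster and with proportionally larger amplitude makes the effect of $f$ arbitrarily small. In the situation closest to \cite{LZT}, however, only the drift distinguishes the members. Consider
\begin{equation}
\label{eq:sphere}
\frac{d}{dt}x(t,\b)=f(\b,x(t,\b))+\Omega(t)\,x(t,\b),\qquad x\in S^n,\quad n\geq2,
\end{equation}
where $f\in\cV$ and the input $\Omega(t)\in\mathfrak{so}(n+1)$ is piecewise constant and unrestricted. For $c\in[-1,1]$, let $Z_c=\{(x,x')\in S^n\times S^n:\langle x,x'\rangle=c\}$. We say that two members \emph{preserve a fixed distance} if the field $(f_\b,f_{\b'})$ is tangent to some $Z_c$.

\begin{corollary}
\label{cor:sphere}
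For $n\geq4$, the ensemble \eqref{eq:sphere} is uniformly ensemble controllable if and only if no two distinct members preserve a fixed distance. The same holds for $n=3$ if no $f_\b$ is a Killing field, and for $n=2$ if every conformal field among the $f_\b$ is a Killing field.
\end{corollary}

{\it Proof.} (Necessity): If the field is tangent to $Z_c$, no input takes the pair out of this proper closed set. Since points of $S^n\times S^n$ extend to null-homotopic profiles, the ensemble is not controllable.

(Sufficiency): We first reverse the drift, by the standard saturation argument \cite{Jurdjevic}. The uniform limits of end-point maps of \eqref{eq:sphere} form a semigroup containing all rotations $R$ and the forward flow of $f$. By the product formula, it contains the forward flow of every field in the closed convex cone generated by the $R_*f$. No nonzero field on $S^n$ is invariant under all rotations, so $\int R_*f\,dR=0$ for Haar measure. As a neighborhood $O$ of the identity shrinks,
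$$\frac1{|O|}\int_{R\notin O}R_*f\,dR=-\frac1{|O|}\int_OR_*f\,dR\longrightarrow-f .$$
So the cone contains $-f$, and we may treat $f$ as one more control field. We check Theorem \ref{thm:main} for the resulting driftless ensemble.

The rotations act transitively on each $Z_c$. For $|c|<1$, non-tangency places $Z_c$ in an open orbit, so all these sets lie in one orbit. For $c=\pm1$, the flow leaves $Z_c$ and enters that orbit. Hence all pairs are controllable. All members are prime, because the isotropy group $SO(n)$ is irreducible on $T_xS^n$.

Suppose $\dim\g_\b<\infty$. A nonzero abelian ideal would be transitive and make $S^n$ a torus, so $\g_\b$ is semisimple. Suppose that $\g_\b\otimes\C=V\oplus V'$ with nonzero ideals. Each is a representation of $SO(n+1)$ without fixed vectors. If $V'$ spans $TS^n\otimes\C$, then a field in $V$ commutes with a local frame. It is then determined by its value at one point, so $\dim V\leq n$. For $n\geq3$ this applies to both ideals, since $T_xS^n\otimes\C$ is irreducible.
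\begin{itemize}
\item For $n\geq4$ this is impossible, as nontrivial representations of $SO(n+1)$ have dimension at least $n+1$.
\item For $n=3$ it gives $\dim\g_\b\leq6$, so $f_\b$ is a Killing field.
\item For $n=2$ we have $\dim V\geq3$, so $V'$ spans just one of the two isotropic line bundles. The flow of $f_\b$ preserves this bundle, so $f_\b$ is conformal. It is not Killing, since $\mathfrak{so}(3)\otimes\C$ is simple.
\end{itemize}
Thus, under our assumptions, all members are real prime.

Finally, suppose two members are linked. Their flows generate a connected Lie group that is transitive on $S^n\times S^n$ and locally faithful on the first factor. This manifold is closed and simply connected, so every maximal compact subgroup is transitive \cite{Montgomery}. Choose one containing the diagonal $SO(n+1)$. It is connected, and it has dimension at most $n(n+1)/2$ because it preserves a metric on the first factor. So it equals the diagonal $SO(n+1)$, which is not transitive. Hence no two members are linked, and Theorem \ref{thm:main} applies. \hfill$\Box$

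\begin{remark}
\rm The case $c=1$ of the criterion says that $\b\mapsto f_\b$ is injective, which is the condition on the drift in \cite[Prop.~1]{LZT}. The case $n=2$ with Killing drifts contains Bloch ensembles with Larmor dispersion \cite{LK}. An exception on $S^3$ is unavoidable. In quaternion notation, take $f=\b_1\mathbf{i}x+\b_2x\mathbf{i}$ with $\b\in[0,1]^2$. Two distinct members differ by a nonzero Killing field, so they preserve no fixed distance. Yet every profile reachable from $x=1$ has the form $a(\b_1)b(\b_2)$, and these profiles are not dense.
\end{remark}

\section{Conclusion}

For driftless ensembles with real prime members on a closed manifold, controllability of the finite subensembles implies uniform controllability of the continuum, whatever the dimension of the parameter space. The functions that separate the parameters are matrix coefficients of the action of the flows on vector fields. The proof is qualitative and gives no bound on the size of the inputs. It does not cover noncompact state spaces, or general ensembles in which the drift is needed and cannot be reversed.

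\appendix[Proof of Lemma \ref{lem:avg}]

In a chart, for $x$ in a compact subset and $t$ in a ball containing the support of $w$,
$$(g(ht)_*Y)(x)=J(h,x,t)\,Y\big(x+h\Theta(h,x,t)\big).$$
Here $J$ and $\Theta$ are smooth up to $h=0$, with all derivatives continuous in $\b$. At $h=0$ we have $J=I$ and $\Theta=-\sum_it_iX_i(\b,x)$. Locally in $(\b,x)$, choose $n$ of the $X_i$ that form a basis. For small $h$, we can replace the corresponding variables $t_i$ by $z=\Theta$ and integrate out the others. This gives
$$(A_h(w)Y)(x)=\int\kappa(h,x,z)\,Y(x+hz)\,dz,$$
with $\kappa$ smooth and compactly supported in $z$.

Thus $A_h(w)$ has a smooth kernel, continuous in $h>0$ and $\b$, and $\|A_h(w)\|_{\rm HS}=O(h^{-n/2})$. The rest of (a) follows from strong continuity of $g(t)_*$ and the bound $\|g(t)_*Y-Y\|\leq C|t|\,\|Y\|_{E^1}$ for bounded $t$.

The same formula shows that $A_h(w)$ is a semiclassical pseudodifferential operator with symbol
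$$\int\kappa(h,x,z)e^{iz\cdot\xi}dz=\hat w\big(\xi(X_1),\dots,\xi(X_N)\big)\,I+O(h),$$
where the symbol and the remainder are Schwartz functions of $\xi$, uniformly in $x$ and $\b$ with all $x$-derivatives. The principal symbol is scalar and real. Statement (b) now consists of the standard adjoint formula, product formula, and bound of the $L^2$ norm by the supremum of the principal symbol \cite[Chs.~4, 13, 14]{Zworski}. The errors depend on finitely many symbol seminorms, so they are uniform in $\b$.

For (c), let $k=A_h(w)|_S$ and $T=(k+k^*)/2$. Then $\|k-T\|=O(h)$. Since $0\leq\spr(k)\leq\|k\|$, we may assume that $\|T\|$ is bounded away from zero. Let $j=\lceil h^{-1/2}\rceil$, and let $\|\cdot\|_{2j}$ be the Schatten norm. Then
$$\|k-T\|_{2j}\leq\|k-T\|^{1-1/j}\,\|k-T\|_{\rm HS}^{1/j}=O(h).$$
As $jh\to0$, H\"older's inequality gives
$$|\tr k^{2j}-\tr T^{2j}|\leq\big(\|T\|_{2j}+O(h)\big)^{2j}-\|T\|_{2j}^{2j}=o(1)\tr T^{2j}.$$
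By Lidskii's theorem and Weyl's inequality, for small $h$,
$$\tfrac12\|T\|^{2j}\leq\tr k^{2j}\leq\spr(k)^{2j-2}\,\|k\|_{\rm HS}^2\leq Ch^{-n}\spr(k)^{2j-2}.$$
Taking $(2j-2)$th roots yields $\spr(k)\geq\|T\|-o(1)$, which proves (c). \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{ABS} A.~Agrachev, Yu.~Baryshnikov, and A.~Sarychev, \emph{Ensemble controllability by Lie algebraic methods}, arXiv:1603.07133.

\bibitem{AK} A.~Agrachev and B.~Kazandjian, \emph{Approximate controllability on the group of volume-preserving diffeomorphisms}, arXiv:2601.16939.

\bibitem{AS} A.~Agrachev and A.~Sarychev, \emph{Control in the spaces of ensembles of points}, arXiv:1907.00905.

\bibitem{AT} S.~Arguill\`ere and E.~Tr\'elat, \emph{Sub-Riemannian structures on groups of diffeomorphisms}, arXiv:1409.8378.

\bibitem{ChenStructure} X.~Chen, \emph{Structure theory for ensemble controllability, observability, and duality}, arXiv:1804.10882.

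\bibitem{ChenMulti} X.~Chen, \emph{Controllability issues of linear ensemble systems over multi-dimensional parameterization spaces}, arXiv:2003.04529.

\bibitem{DeTurck} D.~DeTurck, \emph{Rotations, shears, and two-generation on spheres}, arXiv:2610.27507.

\bibitem{DS} G.~Dirr and M.~Sch\"onlein, \emph{Uniform and $L^q$-ensemble reachability of parameter-dependent linear systems}, J. Differential Equations, 283 (2021), pp.~216--262.

\bibitem{Ekeland} I.~Ekeland, \emph{On the variational principle}, J. Math. Anal. Appl., 47 (1974), pp.~324--353.

\bibitem{Gil} M.~I.~Gil', \emph{Operator Functions and Localization of Spectra}, Lecture Notes in Math. 1830, Springer, 2003.

\bibitem{JC} Y.~Jiang and X.~Chen, \emph{Algebraic vector fields on compact homogeneous spaces are 2-generated}, arXiv:2611.22265.

\bibitem{Jurdjevic} V.~Jurdjevic, \emph{Geometric Control Theory}, Cambridge University Press, 1997.

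\bibitem{Kaplansky} I.~Kaplansky, \emph{The structure of certain operator algebras}, Trans. Amer. Math. Soc., 70 (1951), pp.~219--255.

\bibitem{Kramer} L.~Kramer, \emph{Two-transitive Lie groups}, J. Reine Angew. Math., 563 (2003), pp.~83--113.

\bibitem{LK} J.-S.~Li and N.~Khaneja, \emph{Ensemble control of Bloch equations}, IEEE Trans. Automat. Control, 54 (2009), pp.~528--536.

\bibitem{ZL} J.-S.~Li and W.~Zhang, \emph{Ensemble control on Lie groups}, arXiv:2008.03243.

\bibitem{LZT} J.-S.~Li, W.~Zhang, and L.~Tie, \emph{On separating points for ensemble controllability}, arXiv:1908.05323.

\bibitem{Montgomery} D.~Montgomery, \emph{Simply connected homogeneous spaces}, Proc. Amer. Math. Soc., 1 (1950), pp.~467--469.

\bibitem{Nachbin} L.~Nachbin, \emph{Elements of Approximation Theory}, Van Nostrand, 1967.

\bibitem{RR} H.~Radjavi and P.~Rosenthal, \emph{Simultaneous Triangularization}, Springer, 2000.

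\bibitem{Rowen} L.~H.~Rowen, \emph{Polynomial Identities in Ring Theory}, Academic Press, 1980.

\bibitem{Sussmann} H.~J.~Sussmann, \emph{Orbits of families of vector fields and integrability of distributions}, Trans. Amer. Math. Soc., 180 (1973), pp.~171--188.

\bibitem{Zworski} M.~Zworski, \emph{Semiclassical Analysis}, American Mathematical Society, 2012.

\end{thebibliography}

\end{document}
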